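\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\GOE}{\mathrm{GOE}}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\title{Spurious \& Typical:\\ Quenched Complexity and Sharp Trivialization\\ in Spiked Matrix-Tensor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the local minima of the negative log-likelihood in a typical instance of the spiked matrix-tensor model. For every even tensor order $p\ge4$ and all noise levels, we prove an explicit formula for their exponential growth rate. We deduce a sharp trivialization threshold. With high probability there are exponentially many spurious minima below it, and exactly two local minima above it. The threshold lies at a strictly smaller signal-to-noise ratio than the one given by the expected number of minima, because that expectation is dominated by atypical realizations of the observed matrix. For odd $p\ge5$ the corresponding results hold on the hemisphere containing the signal. For $p=3$ we prove the upper bound and uniqueness of the minimum on that hemisphere.
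\end{abstract}

\tableofcontents

\section{Introduction}

The Kac-Rice formula gives the expected number of local minima of a random loss function. Its exponential rate, the annealed complexity, is commonly used to locate the signal strength at which spurious minima disappear. An expectation, however, only bounds the typical count from above. The landscape that an algorithm meets is described by the typical rate, called the quenched complexity.

Sarao Mannelli, Krzakala, Urbani and Zdeborov\'a \cite[Theorem 1]{SKUZ} computed the annealed complexity of the spiked matrix-tensor model, building on \cite{BMMN}. From it they obtained a trivialization line $\Delta_2^{\rm triv}$. They expected the quenched complexity to give the same line, since the two complexities agree at zero overlap in the replica analysis of the spiked tensor model \cite{RBBC}. Replica evidence for stationary points of the matrix-tensor model was given in \cite{SBCKZ}.

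Rigorous results beyond the annealed exponent are available for related models. Without a spike, second moments were computed by Subag \cite{Subag} for pure models, and by Belius and Schmidt \cite{BS} for mixed models at a given radial derivative. Trivialization by a linear field was proved in \cite{BCNS,HS1}. Auffinger, Ben Arous and Li \cite{ABL} found sharp asymptotics for the expected number of deep minima under pure tensor noise. These works do not give the typical number of minima when the spike makes most stationary points unstable. That is the regime in which the matrix-tensor landscape becomes trivial.

{\bf Main Results:} Write $a=1/\Delta_2$ and $b=1/\Delta_p$, and let $p\ge4$ be even.
\begin{itemize}
\item For all $a,b>0$ we determine the quenched complexity of local minima, in total and at each value of the Lagrange multiplier (Theorem~\ref{thm:main}). It is the positive part of the function in Eq.~\eqref{eq:Sigma}, and it is attained by minima of vanishing overlap with the signal.
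\item We prove that trivialization occurs at the unique zero $a_c$ of an explicit function (Theorem~\ref{thm:triv}). With high probability there are exponentially many spurious minima if $a<a_c$. If $a>a_c$, the two global minima are the only local minima.
\item We show that $a_c<1/\Delta_2^{\rm triv}$ for every $\Delta_p$ (Property~\ref{prop:thr}). The annealed formula therefore overestimates the typical count even at zero overlap, and the trivialization line of \cite{SKUZ} has to be moved.
\end{itemize}
For odd $p\ge5$ the same holds on the hemisphere containing the signal, with one minimum in place of two. For $p=3$ we prove the upper bound and the uniqueness on that hemisphere, but the matching lower bound only when $a^2\le a+2b$.

The reason for the discrepancy is as follows. Near the threshold, most spurious minima owe their stability to a large deviation of an isolated Hessian eigenvalue. The annealed computation lets both the tensor and the matrix contribute to this deviation. The tensor part of the Hessian changes from point to point, so some of the exponentially many stationary points do realize its rare values. The matrix part is shared by all points, and in a typical instance it does not deviate.

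\section{Problem Definition}\label{sec:model}

Let $p\ge3$, let $v\in\mathbb S^{N-1}$ be the signal, normalized to unit length, and put
\[
Q(m)=\frac{am^2}{2}+\frac{bm^p}{p},\qquad
\alpha=Q'(1)=a+b,\qquad \gamma=(p-1)b,\qquad \beta=Q''(1)=a+\gamma .
\]
We write $\GOE(s)$ for a symmetric centered Gaussian matrix of size $N-O(1)$ whose entries on and above the diagonal are independent with variances $s(1+\delta_{ij})/N$. Up to a constant, the loss on the unit sphere is $-NH$, where
\begin{equation}\label{eq:H}
H(x)=Q(x\cdot v)+\tfrac12\,x\cdot Wx+H_p(x),\qquad
H_p(x)=\sqrt{\tfrac{b}{pN}}\,\langle \Xi,x^{\otimes p}\rangle .
\end{equation}
Here $W\sim\GOE(a)$, and $\Xi$ is an independent array of i.i.d.\ standard Gaussians. Entries with repeated indices are included. This is the rotation-invariant form of the model, whose covariance is the one used in the Kac-Rice computation of \cite{SKUZ}.

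All derivatives are Euclidean unless called spherical. To a configuration $x$ we attach its overlap $m=x\cdot v$, its Lagrange multiplier $r=x\cdot\nabla H(x)$, and the restriction $M(x)$ of $\nabla^2H(x)$ to $x^\perp$. A \emph{minimum} always means a local minimum of the loss. It satisfies $\nabla H(x)=rx$ and $M(x)\preceq r$. We denote by $\mathcal N(\mathcal M,\mathcal R)$ the number of minima with $m\in\mathcal M$ and $r\in\mathcal R$.

Differentiating the covariance shows that $\nabla H_p(x)$ has covariance $\frac bN(\mathrm{Id}+(p-1)xx^T)$. It is independent of the restriction of $\nabla^2H_p(x)$ to $x^\perp$, which is $\GOE(\gamma)$. The same independence holds for the total noise, with covariance $\frac1N(\alpha\,\mathrm{Id}+\beta xx^T)$ and matrix $\GOE(\beta)$.

Let $\ell(r)$ be the integral of $\log|r-y|$ against the semicircle law of variance $\beta$, whose edge is $r_0=2\sqrt\beta$. For $r\ge r_0$,
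\[
g=g(r)=\ell'(r)=\frac{r-\sqrt{r^2-4\beta}}{2\beta},\qquad
r=\frac1g+\beta g,\qquad \ell(r)=\frac{\beta g^2}{2}-\log g .
\]
We abbreviate ``with probability tending to one'' by w.h.p. The symbol $o_\varepsilon(1)$ denotes an error that vanishes when $N\to\infty$ and then $\varepsilon\to0$. We use the Kac-Rice formula \cite[Chapter 6]{AW} and three standard facts.
\begin{itemize}
\item[(F1)] For a large constant $K$, the derivatives of $H$ of order at most three have operator norm at most $K$ on the unit ball, except with probability $p^{-2N}$. This follows from a net bound on Gaussian tensors.
\item[(F2)] The spectral distribution of $\GOE(s)$ is within bounded-Lipschitz distance $\varepsilon$ of the semicircle law, except with probability $e^{-c(\varepsilon)N^2}$. Its extreme eigenvalues converge to $\pm2\sqrt s$ \cite{AGZ}.
\item[(F3)] The top eigenvalue of $W+Avv^T$ converges to $\lambda(A)$, where $\lambda(A)=A+a/A$ if $A>\sqrt a$ and $\lambda(A)=2\sqrt a$ if $0\le A\le\sqrt a$ \cite{BGN}. Fixed deviations have exponentially small probability, by Gaussian concentration.
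\end{itemize}
Call a matrix \emph{$\varepsilon$-regular} if its norm is at most a fixed large constant and its spectral distribution is within $\varepsilon$ of the semicircle law of variance $\beta$. Truncating the logarithm shows that such a matrix satisfies
\begin{equation}\label{eq:det}
|\det(r-M)|\le e^{N(\ell(r)+o_\varepsilon(1))},
\end{equation}
uniformly for bounded $r$. By (F1), (F2), interlacing and a union bound over a net of size $e^{O(N)}$, w.h.p.\ $M(x)$ is $\varepsilon$-regular for all $x$ simultaneously. In particular, for any $\varepsilon>0$, w.h.p.\ all minima have $r\in[r_0-\varepsilon,K]$.

\section{Landscape Characterization}

\subsection{The Complexity Function}

The complexity is the rate of stationary points minus the cost of making one of them stable. For $r\ge r_0$ and $u\ge\alpha$ define
\[
S_u(r)=\frac12-\frac12\log u+\ell(r)-\frac{r^2}{2(u+\beta)},\qquad
\tau_u=\frac{\beta-u}{\beta+u},\qquad T_u=\frac{(\tau_u)_+}{\tau_\alpha}.
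\]
The function $S_\alpha$ is the annealed rate of stationary points at $m=0$. Larger values of $u$ will appear at non-zero overlap and in the second moment.

\begin{lemma}\label{lem:S}
If $\alpha\le u\le\beta$, then $S_u(r)\le T_u^3S_\alpha(r)$. If $u\ge\beta$, then $S_u(r)\le0$, with equality only when $ug^2=1$.
\end{lemma}
\begin{proof}
Write
\begin{equation}\label{eq:Stau}
S_u(r)=(\artanh\tau_u-\tau_u)-\Big(\frac{r^2}{4\beta}-1\Big)\tau_u-J(r),\qquad
J(r)=\frac{r^2}{4\beta}-\frac12+\frac12\log\beta-\ell(r).
\end{equation}
We have $J(r_0)=0$ and $J'=r/(2\beta)-g>0$ for $r>r_0$. Since $\artanh\tau-\tau=\tau^3/3+\tau^5/5+\cdots$, the first claim holds term by term. The second follows from $S_{1/g^2}(r)=0$, from $\beta^2g^2\le\beta\le g^{-2}$, and from
\[
\partial_uS_u=-\frac{(u-g^{-2})(u-\beta^2g^2)}{2u(u+\beta)^2}.\qedhere
\]
\end{proof}

For the cost of stability, set
\[
\omega(r)=r-\gamma g(r)=\frac1g+ag,\qquad
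I_\lambda(r)=\frac1{2\gamma}\int_r^\infty\big(\lambda-\omega(y)\big)_+\,dy .
\]
Note that $\omega'\ge1$. If $I_\lambda(r)>0$ and $t>0$ solves $\omega(r+t)=\lambda$, then
\begin{equation}\label{eq:It}
I_\lambda(r)=\frac{t(\lambda-r)}{2\gamma}-\frac{t^2}{4\gamma}+\frac{\ell(r+t)-\ell(r)}2 .
\end{equation}
This is a case of the rate function of Boursier and Guionnet for a deformed GOE with an outlier \cite{BG}. We need the following conditional version.

\begin{lemma}\label{lem:cost}
Let $M$ be a deterministic $\varepsilon$-regular matrix. Let $X$ and $\zeta$ be independent centered Gaussians with variance $2\gamma/N$ and covariance $(\tilde\gamma/N)\mathrm{Id}$. For $r\ge r_0$, let $P$ be the probability that
$\left(\begin{smallmatrix}\mu+X&\zeta^T\\ \zeta&M\end{smallmatrix}\right)\preceq r$. Then for $s\ge0$,
\[
\frac1N\log P\le-i_s(\mu)+o_\varepsilon(1),\qquad
i_s(\mu)=\frac s2(\mu-r)-\frac{\gamma s^2}4+\frac{\ell(r+\tilde\gamma s)-\ell(r)}2,
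\]
uniformly in $\mu$ and in bounded $r,s,\tilde\gamma$. For $\tilde\gamma=\gamma$ this gives $\frac1N\log P\le-I_\mu(r)+o_\varepsilon(1)$. If in addition $r>r_0$ is fixed, $M$ is $o(1)$-regular and $M\preceq r_0+o(1)$, then $\frac1N\log P\to-I_\mu(r)$.
\end{lemma}
\begin{proof}
We may assume $M\prec r$, since otherwise $P=0$. The event then says that the Schur complement $Y=\mu+X-r+\zeta^T(r-M)^{-1}\zeta$ is non-positive. Hence
\[
P\le\E e^{-sNY/2}=e^{-sN(\mu-r)/2+N\gamma s^2/4}\det\big(1+s\tilde\gamma(r-M)^{-1}\big)^{-1/2}.
\]
Truncating the non-negative function $\log(1+s\tilde\gamma/(r-y))$ near $y=r$ and using regularity gives the first bound. For $\tilde\gamma=\gamma$, take $s=t/\gamma$ and use Eq.~\eqref{eq:It}, with $t=0$ if $I_\mu(r)=0$.

For the lower bound, tilt the law by $e^{-sNY/2}$ with $s>t/\gamma$. Under the tilted law, $Y$ has variance $O(1/N)$ and its mean tends to $\mu-\omega(r+\gamma s)<0$. Undoing the tilt gives
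\[
\liminf\frac1N\log P\ge-i_s(\mu)+\frac s2\big(\mu-\omega(r+\gamma s)\big).
\]
Now let $s\downarrow t/\gamma$.
\end{proof}

Let $I=I_{\lambda(a)}$. Since $a+1-\omega=(a-1/g)(1-g)$, our complexity function is
\begin{equation}\label{eq:Sigma}
\boxed{\ \Sigma(r)=S_\alpha(r)-I(r)=S_\alpha(r)-\frac1{2\gamma}\int_r^\infty\Big(a-\frac1{g(y)}\Big)_+\big(1-g(y)\big)\,dy .\ }
\end{equation}
For comparison, set $m=0$ in \cite[Theorem 1]{SKUZ} and maximize over the two energies at fixed $r=-(2\epsilon_2+p\epsilon_p)$. The result is
\begin{equation}\label{eq:ann}
\Sigma_{\rm ann}(r)=S_\alpha(r)-\frac1{2\beta}\int_r^\infty\Big(a-\frac1{g(y)}\Big)_+dy .
\end{equation}
Where the integrands are non-zero we have $\beta g\le 1/g<a$, and hence $(1-g)/\gamma>1/\beta$. Thus $\Sigma(r)<\Sigma_{\rm ann}(r)$ whenever $ag(r)>1$, and the two agree otherwise.

\subsection{Upper Bound}

We condition on the matrix and organize the Kac-Rice integral by the overlap $n$ with its top eigenvector. The variable $\eta$ below stands for $n^2/(1-n^2)$. For $\eta\ge0$ put
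\[
u=\alpha+\eta b,\qquad R=\frac r{u+\beta},\qquad \Lambda=\lambda-r+\gamma R,
\]
\begin{equation}\label{eq:B}
B_\lambda(r,\eta)=\min\Big\{S_u(r)-\frac{\eta\Lambda^2}{2b(1+p\eta)},\ \ T_u^3\big(S_\alpha(r)-I_\lambda(r)\big)\Big\}.
\end{equation}
This function is continuous, and it tends to $-\infty$ as $\eta\to\infty$, uniformly for bounded $r$. Finally let $A(m)=a+bm^{p-2}$.

\begin{lemma}\label{lem:up}
Let $p\ge3$, let $\mathcal C\subset[0,1]\times[r_0,K]$ be compact, and let $\delta>0$. For small $\varepsilon$, w.h.p.\ the number of minima with $(m,r)$ within distance $\varepsilon$ of $\mathcal C$ is at most
\[
\exp N\Big(\delta+\sup_{(m,r)\in\mathcal C,\ \eta\ge0}B_{\lambda(A(m))}(r,\eta)\Big).
\]
\end{lemma}
\begin{proof}
By a finite covering, it suffices to count minima with $\varepsilon$-regular $M(x)$ in a box of side $O(\varepsilon)$ around a point $(m_1,r_1)\in\mathcal C$. All errors below are uniform in that point.

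\emph{Reduction to a quadratic spike.} Put $D=W+A(m_1)vv^T$, $\lambda=\lambda(A(m_1))$ and $H_D(x)=\frac12x\cdot Dx+H_p(x)$. On $[0,1]$ we have $Q'(m)=mA(m)$ and $Q''(m)\ge A(m)$. So in the box, $\nabla H-\nabla H_D$ is a deterministic vector of norm $O(\varepsilon)$. Likewise $\nabla^2H-\nabla^2H_D$ has rank at most one and is bounded below by $-O(\varepsilon)$.

Let $\varphi_x$ be the density of $\nabla H_p(x)$, and let $M_D(x)$ be the restricted Hessian of $H_D$. By Kac-Rice and Eq.~\eqref{eq:det}, when $\|W\|\le K$ the expected count given $W$ is at most $e^{No_\varepsilon(1)}\mathcal K(D)$, where $r=r_1+C\varepsilon$ and
\[
\mathcal K(D)=e^{N\ell(r)}\int_{\mathbb S^{N-1}}\varphi_x(rx-Dx)\,
\Prob\big(M_D(x)\preceq r,\ M_D(x)\text{ is $C\varepsilon$-regular}\bigm|D\big)\,dx .
\]
The functional $\mathcal K$ depends only on the spectrum of $D$. A change of $D$ of norm $\varepsilon$ is absorbed by increasing the constants and the factor $e^{No_\varepsilon(1)}$.

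Let $D'=\lambda e_1e_1^T\oplus W'$, with an independent $W'\sim\GOE(a)$ acting on $e_1^\perp$. By (F2), (F3) and interlacing, the ordered eigenvalues of $D$ and $D'$ differ uniformly by $o(1)$ in probability. Thus, w.h.p.\ over $W$, they are $\varepsilon$-close with probability at least $1/2$ over $W'$. The conditional expected count is then at most $e^{No_\varepsilon(1)}\E\mathcal K(D')$.

\emph{Evaluation.} Write $x=ne_1+\sqrt{1-y}\,z$, where $y=n^2$ and $z\perp e_1$ is a unit vector. Let $\eta=y/(1-y)$, so that $u=a+b/(1-y)$. Decompose $W'z=wz+\psi$ with $\psi\perp z$. The scalar $w$ has variance $2a/N$, and $\psi$ has covariance $(a/N)\mathrm{Id}$. They are independent of each other and of the block of $W'$ on $\{e_1,z\}^\perp$. With the tangent vector $e=\sqrt{1-y}\,e_1-nz$,
\[
D'x=\big(\lambda y+(1-y)w\big)x+n\sqrt{1-y}\,(\lambda-w)e+\sqrt{1-y}\,\psi .
\]
Integrating the corresponding factor of $\varphi_x$ over $\psi$ gives $(2\pi(1-y)u/N)^{-(N-2)/2}$. Under this weight, $\psi$ is centered Gaussian with coordinate variance $ab/(N(1-y)u)$. Together with the surface element, this contributes $e^{N/2+o(N)}u^{-(N-2)/2}(1-y)^{-1/2}dn$.

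The density of $w$ and the two remaining coordinates of $\varphi_x$ contribute $e^{-NE+o(N)}$. In terms of $k=(1-y)(\lambda-w)-bR$,
\begin{align*}
E&=\frac{w^2}{4a}+\frac{y(1-y)(\lambda-w)^2}{2b}+\frac{(r-\lambda y-(1-y)w)^2}{2pb}\\
&=\frac{r^2}{2(u+\beta)}+\frac{(w-2aR)^2}{4a}+G(k),\qquad
G(k)=\frac{\eta k^2}{2b}+\frac{(\Lambda-k)^2}{2pb}.
\end{align*}
To see the second line, note that $w$, $y(\lambda-w)$ and $r-\lambda y-(1-y)w$ sum to $r$, while their variance parameters $2a$, $\eta b$ and $pb$ sum to $u+\beta$.

In the decomposition $x^\perp=\mathbb Re\oplus\{e_1,z\}^\perp$, the off-diagonal column of $D'$ is $-n\psi$. So, given $w$ and under the weighted law, $M_{D'}(x)$ has the form in Lemma~\ref{lem:cost}, with
\begin{equation}\label{eq:mu}
\mu=\lambda-\eta(k+bR),\qquad \tilde\gamma=\gamma+\eta ab/u .
\end{equation}
Its lower block is independent of $(X,\zeta)$, and inherits regularity by interlacing.

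We have $\min_kG(k)=\eta\Lambda^2/(2b(1+p\eta))$, which gives the first entry of Eq.~\eqref{eq:B}. For $u\ge\beta$ the second entry is zero, and it is a valid bound by Lemma~\ref{lem:S}. For $u<\beta$, Appendix~\ref{app:one} gives a bounded $s\ge0$ such that
\begin{equation}\label{eq:key1}
G(k)+i_s(\mu)\ge T_u^3I_\lambda(r)\qquad\text{for all }k.
\end{equation}
Together with Lemma~\ref{lem:S}, this gives the second entry. The factor $u^{-(N-2)/2}$ makes large $u$ negligible. Hence
\[
\frac1N\log\E\mathcal K(D')\le\sup_\eta B_\lambda(r_1,\eta)+o_\varepsilon(1),
\]
and Markov's inequality given $W$ concludes the proof.
\end{proof}

\subsection{Lower Bound}

We use the second moment method of \cite{Subag}. As in \cite{BS}, we fix the multiplier and leave the energy free. The points we count are exponentially rare among stationary points, so we need a two-point bound with enough room to pay for correlations between their stability events. Gaussian concentration then raises a probability $e^{-o(N)}$ to $1-o(1)$, a device used for example in \cite{Frieze,HS2}.

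\begin{lemma}\label{lem:low}
Let $r>r_0$ satisfy $\Sigma(r)>0$. Assume $p\ge4$, or $p=3$ and $a^2\le\beta$. For every $\delta>0$, w.h.p.
\[
\mathcal N\big([-\delta,\delta],[r-\delta,r+\delta]\big)\ge e^{N(\Sigma(r)-\delta)}.
\]
\end{lemma}
\begin{proof}
Choose $\tilde r\in(r_0,r)$ such that $\sigma=S_\alpha(r)-I(\tilde r)$ exceeds both $0$ and $\Sigma(r)-\delta/2$. We first study $H_{D'}$ with $\lambda=\lambda(a)$. For $z\perp e_1$, expand
\[
H_{D'}(x_1e_1+z)=F_0(z)+x_1F_1(z)+\tfrac12x_1^2\big(\lambda+F_2(z)\big)+O(x_1^3).
\]
The fields $F_0,F_1,F_2$ are independent and centered. At $q=z\cdot z'$ their covariances are $Q(q)/N$, $bq^{p-1}/N$ and $2\gamma q^{p-2}/N$. Let $M_0(z)$ and $\zeta(z)$ be the restrictions of $\nabla^2F_0(z)$ and $\nabla F_1(z)$ to $\{e_1,z\}^\perp$.

Let $\varepsilon_N\to0$ slowly. Let $Z$ count the stationary points $z$ of $F_0$ on the unit sphere of $e_1^\perp$ whose multiplier is within $\varepsilon_N$ of $r$, and for which
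\begin{equation}\label{eq:good}
|F_1(z)|\le\varepsilon_N,\qquad M_0(z)\text{ is $\varepsilon_N$-regular},\qquad
\begin{pmatrix}\lambda+F_2(z)&\zeta(z)^T\\ \zeta(z)&M_0(z)\end{pmatrix}\preceq\tilde r .
\end{equation}
At a fixed $z$, the variables $\nabla F_0,M_0,F_1,\zeta,F_2$ are independent. Kac-Rice, (F2) and Lemma~\ref{lem:cost} give $\E Z=e^{N\sigma+o(N)}$.

\emph{Second moment.} Consider a pair $z,z'$ whose overlap $q$ lies in a compact subset of $(-1,1)$. Put
\[
c=|q|^{p-2},\qquad u(q)=\frac{\alpha^2-Q'(q)^2}{\alpha(1-q^2)}\ge\alpha .
\]
Appendix~\ref{app:two} shows that the volume, the gradient density and the two determinants have total exponent at most $S_\alpha(r)+S_{u(q)}(r)$. It also shows that for $p\ge4$,
\begin{equation}\label{eq:key2}
T_{u(q)}^3\le\frac{1-c}{1+c}.
\end{equation}
By Lemma~\ref{lem:S}, the total exponent is then at most $2S_\alpha(r)/(1+c)$.

To bound the probability that both points are stable, condition on $F_0$ and restrict both matrix inequalities in Eq.~\eqref{eq:good} to $\{z,z'\}^\perp$. Each restricted event has probability at most $e^{-NI(\tilde r)+o(N)}$ by Lemma~\ref{lem:cost}. The two events depend on Gaussian vectors, namely $F_2$ and the projection of $\zeta$ at each point, whose cross-correlation matrix is $q^{p-2}\,\mathrm{Id}$. For such vectors, Gaussian hypercontractivity \cite{Nelson} gives
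\[
\Prob(\mathcal E\cap\mathcal E')\le\big(\Prob(\mathcal E)\,\Prob(\mathcal E')\big)^{1/(1+c)}.
\]
The exponent of these pairs is therefore at most $2\sigma/(1+c)\le2\sigma$. If $p=3$ and $a^2\le\beta$, then $I=0$, and the bound $2\sigma$ follows from $S_{u(q)}\le S_\alpha$.

Let $\mathcal G$ be the event of (F1) for $H_{D'}$. Every counted point has spherical Hessian at most $-(r-\tilde r)/2$. So on $\mathcal G$ these points are separated by a distance independent of $N$. For each $z$, at most two of them are very close to $\pm z$. Hence $\E Z^21_{\mathcal G}\le e^{2N\sigma+o(N)}$. B\'ezout's bound on non-degenerate solutions gives $Z\le2p^N$, so $\E Z1_{\mathcal G}\ge\E Z-1$. By the Paley-Zygmund inequality, the event $\mathcal G\cap\{Z\ge\E Z/4\}$ has probability at least $e^{-o(N)}$.

\emph{Concentration.} By Gaussian isoperimetry, w.h.p.\ the standard Gaussian coefficients of $(W',H_p)$ are within distance $o(\sqrt N)$ of this event. Such a change of coefficients changes $H_{D'}$ by $o(1)$ in $C^3$ on the unit ball. Thus w.h.p.\ there is a uniformly separated set $\mathcal Z\subset\mathbb S^{N-1}\cap e_1^\perp$ of $e^{N\sigma-o(N)}$ points at which $H_{D'}$ has
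\begin{equation}\label{eq:well}
\text{spherical gradient }o(1),\qquad\text{multiplier }r+o(1),\qquad\text{spherical Hessian}\preceq-(r-\tilde r)/3 .
\end{equation}

\emph{Return to the original model.} Take $D=W+avv^T$ independent of $(D',H_p)$. Let the orthogonal map $O$ send the ordered eigenvectors of $D'$ to those of $D$, multiplied by independent uniform signs. Then $\|D-OD'O^T\|\to0$ in probability. The field $H_p(O^T\cdot)$ has the law of $H_p$ and is independent of $D$, so we may use it as the tensor noise of $H$.

Let $z_i$ and $v_i$ be the coordinates of $z\in\mathcal Z$ and of $v$ in the two eigenbases. Averaging over the signs gives $\E(Oz\cdot v)^2=\sum_iz_i^2v_i^2$. By the resolvent identity, the spectral measure of $D$ at $v$ converges to the law with Stieltjes transform $g_a/(1-ag_a)$, where $g_a$ is the transform of the semicircle law of variance $a$. This law has no atom in $[-2\sqrt a,2\sqrt a]$. Therefore $v_i^2\to0$ uniformly in $i$, except for the top eigenvector when $a>1$. In that case the top eigenvector of $D'$ is w.h.p.\ $e_1$, which is orthogonal to $z$.

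By Markov's inequality, w.h.p.\ at least half of the points $Oz$ have overlap $o(1)$ with $v$. At these points the term $b(x\cdot v)^p/p$ has gradient and Hessian $o(1)$, so $H$ satisfies Eq.~\eqref{eq:well} with $3$ replaced by $4$. By (F1), $H$ is strongly concave on a geodesic ball of fixed radius around each of them. Each therefore lies within $o(1)$ of a minimum of the loss, and these minima are distinct.
\end{proof}

\subsection{Quenched Complexity}

The two bounds match, which gives our main theorem.

\begin{theorem}\label{thm:main}
Let $p\ge4$ and $a,b>0$. Let $\mathcal R$ be an open interval meeting $(r_0,\infty)$, possibly $\mathbb R$, and put
\[
\Sigma_{\mathcal R}=\max\Big\{0,\sup_{r\in\mathcal R,\ r\ge r_0}\Sigma(r)\Big\}.
\]
For every $\delta>0$ and all small $\varepsilon>0$, w.h.p.
\[
\Sigma_{\mathcal R}-\delta\le\frac1N\log\big(1+\mathcal N([-\varepsilon,\varepsilon],\mathcal R)\big)
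\le\frac1N\log\big(1+\mathcal N([-\varepsilon,1],\mathcal R)\big)\le\Sigma_{\mathcal R}+\delta .
\]
If $p$ is even, then in probability and in $L^1$,
\[
\frac1N\log\big(1+\mathcal N([-1,1],\mathcal R)\big)\longrightarrow\Sigma_{\mathcal R}.
\]
For $p=3$ the upper bound holds for all $a,b>0$, and the lower bound holds if $a^2\le\beta$.
\end{theorem}
\begin{proof}
For $m\in[0,1]$ we have $A(m)\ge a$, so $I_{\lambda(A(m))}\ge I$. Eq.~\eqref{eq:B} then gives $B_{\lambda(A(m))}(r,\eta)\le\Sigma(r)_+$. The upper bound follows from Lemma~\ref{lem:up} with $\mathcal C=[0,1]\times(\overline{\mathcal R}\cap[r_0,K])$, enlarging $K$ if necessary. The lower bound follows from Lemma~\ref{lem:low} and the continuity of $\Sigma$.

For even $p$, the symmetry $x\mapsto-x$ covers the other hemisphere. Almost surely all stationary points are non-degenerate, so there are at most $2p^N$ of them. This gives convergence in $L^1$.
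\end{proof}

\section{Trivialization Analysis}

We now fix $p\ge3$ and $b>0$, and vary the signal-to-noise ratio $a$. Let $\Sigma_*(a)=\max_{r\ge r_0}\Sigma(r)$.

\begin{property}\label{prop:thr}
The function $\Sigma_*$ has a unique zero $a_c$. It is positive for $a<a_c$ and negative for $a>a_c$. We have $a^2>\beta$ for all $a\ge a_c$. Moreover, $\max_r\Sigma_{\rm ann}(r)>0$ for all $a$ up to some value strictly larger than $a_c$.
\end{property}
\begin{proof}
The ratio $\theta=a/\sqrt\beta$ increases with $a$, and $\tau_\alpha$ strictly decreases to zero. If $\theta\le1$, then $I=0$ and $\Sigma_*=\artanh\tau_\alpha-\tau_\alpha>0$. If $\theta>1$, then $\beta>a>1$.

Parametrize $r=\sqrt\beta\,(y+1/y)$ with $y\ge1$. In Eq.~\eqref{eq:Stau}, both $r^2/\beta$ and $J$ depend only on $y$. Also
\[
I=\frac\beta{2\gamma}\int_y^\infty(\theta-t)_+\Big(1-\frac1{t\sqrt\beta}\Big)\big(1-t^{-2}\big)\,dt
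\]
is non-decreasing in $a$ at fixed $y$. For $a'>a$, let $T\in(0,1)$ be the ratio of the corresponding values of $\tau_\alpha$. The termwise comparison in Lemma~\ref{lem:S}, which is strict for the first term, gives $\Sigma_*(a')<T^3\Sigma_*(a)$. Once $\theta>1$, the quantity $\min_y(J+I)$ is positive and non-decreasing in $a$. Hence $\Sigma_*<0$ for large $a$. Continuity now gives the claims about $a_c$.

Finally take $a=a_c$. We have $S_\alpha'=(\alpha g-1/g)/(\alpha+\beta)<0$, while $I'=0$ where $ag\le1$. A maximizer of $\Sigma$ must therefore satisfy $ag>1$. At that point $\Sigma_{\rm ann}>\Sigma=0$. The last claim follows by continuity and from $\Sigma_{\rm ann}\ge\Sigma$.
\end{proof}

The annealed band around $m=0$ thus persists beyond $a_c$, so $a_c<1/\Delta_2^{\rm triv}$. As a numerical illustration, for $p=4$ and $\Delta_p=4$ we find $a_c\approx1.80$, while the maximum of Eq.~\eqref{eq:ann} vanishes at $a\approx1.83$.

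Above $a_c$, Theorem~\ref{thm:main} only says that the number of minima is subexponential. The next theorem determines it exactly.

\begin{theorem}\label{thm:triv}
If $p\ge4$ and $a<a_c$, then for every $\varepsilon>0$ there are w.h.p.\ exponentially many minima with $|m|\le\varepsilon$.

If $p\ge3$ and $a>a_c$, then for small $\varepsilon>0$ there is w.h.p.\ exactly one minimum with $m\ge-\varepsilon$. It is a global minimum, and its overlap converges in probability to the unique $m_*\in(0,1)$ with
\begin{equation}\label{eq:mstar}
(1-m_*^2)A(m_*)^2=\alpha .
\end{equation}
In particular, for even $p$ and $a>a_c$, the loss has w.h.p.\ exactly two local minima on the sphere.
\end{theorem}
\begin{proof}
The first statement follows from Theorem~\ref{thm:main}. Let $a>a_c$, so that $A(m)^2\ge a^2>\beta$ on $[0,1]$.

\emph{The fixed point.} The function $(1-m^2)A(m)^2$ goes from $a^2>\alpha$ to $0$. On $(0,1)$ its derivative has the sign of $(1-m^2)Q''(m)/A(m)-1$. We have $Q''(m)/A(m)\le\beta/\alpha$, so at any solution of Eq.~\eqref{eq:mstar},
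\begin{equation}\label{eq:stable}
(1-m^2)\frac{Q''(m)}{A(m)}\le\frac\beta{A(m)^2}<1 .
\end{equation}
Every crossing is thus downward, and the solution is unique. Put $r_*=A(m_*)+\beta/A(m_*)$.

\emph{Localization.} Let $m\in[0,1]$ and $\lambda=\lambda(A(m))$. If $u<\beta$, then $B_\lambda\le T_u^3\Sigma_*<0$. If $u\ge\beta$, then $B_\lambda\le0$ by Lemma~\ref{lem:S}, and equality requires $ug^2=1$ and $\Lambda=0$. These give $R=g$ and $\lambda=\omega(r)$, that is, $g=1/A(m)$. Lemma~\ref{lem:up} therefore confines all minima with $m\ge-\varepsilon$ to a neighbourhood of the curve
\[
\Gamma=\{(m,\,A(m)+\beta/A(m)):\ 0\le m\le1\},
\]
which can be made arbitrarily small by decreasing $\varepsilon$.

Near $\Gamma$ we use the unconditional Kac-Rice formula. By Eq.~\eqref{eq:det}, stationary points with regular $M(x)$ have annealed exponent at most
\begin{equation}\label{eq:Theta}
\Theta(m,r)=\frac12+\frac12\log\frac{1-m^2}\alpha+\ell(r)-\frac{(1-m^2)h^2}{2\alpha}-\frac{(r-mh)^2}{2(\alpha+\beta)},\qquad h=Q'(m).
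\end{equation}
Maximizing over $h$ shows that $\Theta(m,r)\le S_{\alpha/(1-m^2)}(r)$. On $\Gamma$ we have $ag\le1$, so $S_\alpha(r)=\Sigma(r)<0$. By Lemma~\ref{lem:S}, $\Theta<0$ on $\Gamma$ unless $\alpha g^2=1-m^2$, which is Eq.~\eqref{eq:mstar}. By compactness, for a fixed small $\varepsilon$, w.h.p.\ all minima with $m\ge-\varepsilon$ lie in any prescribed neighbourhood of $(m_*,r_*)$.

\emph{Counting.} Appendix~\ref{app:count} shows that the expected number of minima in a small such neighbourhood tends to one. It remains to show that w.h.p.\ a global minimum has $m\ge-\varepsilon$, since the probability of two or more minima then tends to zero.

For even $p$ this follows by symmetry. For odd $p$, reflection across $v^\perp$ preserves the law of the noise, and $Q(-m)\ge Q(m)+2b\varepsilon^p/p$ for $m\le-\varepsilon$. Hence
\[
\E\max_{m\ge\varepsilon}H\ge\E\max_{m\le-\varepsilon}H+2b\varepsilon^p/p .
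\]
Both maxima have fluctuations of order at most $N^{-1/2}$ by Gaussian concentration, which proves the claim.
\end{proof}

Eq.~\eqref{eq:mstar} is the equation for a positive fixed point of the ML-AMP state evolution of \cite{SKUZ}. The surviving minimum thus has the same overlap as that fixed point.

\section{Discussion}

For even $p$ the landscape passes through three regimes as $a$ increases. While $a^2\le\beta$, the quenched complexity of minima is $\artanh\tau_\alpha-\tau_\alpha$, the rate of the noise alone. The boundary $a^2=\beta$ coincides with the gradient flow threshold predicted in \cite{SBCKZ}. Between this boundary and $a_c$, minima are still exponentially numerous, but exponentially fewer than their expected number. Beyond $a_c$ only the two global minima remain.

We have not determined the quenched complexity at a fixed non-zero overlap, or with the two energies fixed separately. For odd $p$, the tensor weakens the spike at negative overlaps, and our comparison with a quadratic spike does not apply there. For $p=3$, the stability events at two points have correlation of order $q$, and Eq.~\eqref{eq:key2} fails near $q=0$. In that case we do not claim that $a_c$ is sharp.

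\appendix

\section{Kac-Rice Exponents}

\subsection{One-point inequality}\label{app:one}

We prove Eq.~\eqref{eq:key1}. Let $u<\beta$, and abbreviate $I=I_\lambda(r)$ and $T=T_u$. Note that
\[
T\le\frac{\beta-u}{\beta-\alpha}=1-\frac\eta{p-2},\qquad
R-g=\frac{1/g-ug}{u+\beta}\ge g\tau_u .
\]
If $I=0$, take $s=0$. Otherwise let $\omega(r+t)=\lambda$ and $g_1=g(r+t)\le g$. Then
\begin{equation}\label{eq:Lam}
\Lambda=\lambda-\omega(r)+\gamma(R-g)=t+\gamma(R-g_1)\ge t .
\end{equation}
Put $\eta_p=1/(p-2)$ for $p\ge4$, and $\eta_3=1/4$.

\emph{The case $\eta\ge\eta_p$.} Since $\omega'\ge1$, we have $I\le(\lambda-\omega(r))^2/(4\gamma)\le\Lambda^2/(4\gamma)$. Thus
\[
\min_kG(k)\ge\frac{2(p-1)\eta}{1+p\eta}\,I .
\]
The prefactor is at least $1$ if $p\ge4$. If $p=3$, it is at least $4/7>(3/4)^3\ge T^3$. So $s=0$ works.

\emph{The case $\eta\le\eta_p$.} Take $s=t/\tilde\gamma$ and $\vartheta=\gamma/\tilde\gamma$. By Eq.~\eqref{eq:mu},
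\[
1\ge\vartheta\ge1-\frac{\eta}{p-1}\ge T^3,\qquad (1-\vartheta)t=\frac{s\eta ab}{u}.
\]
Using Eq.~\eqref{eq:It}, $\vartheta^2\le\vartheta$ and $\ell(r+t)-\ell(r)\ge tg_1$, we get
\[
i_s(\mu)\ge\vartheta I-\frac{s\eta}2\Big(k+b\big(R-\tfrac{a}{u}g_1\big)\Big).
\]
Let $b_1=u-a=(1+\eta)b<\gamma$. From $g_1\tau_u\le R-g_1$, $\beta/u\le\gamma/b_1$ and Eq.~\eqref{eq:Lam},
\[
R-\frac aug_1\le(R-g_1)\Big(1+\frac{b_1}{u\tau_u}\Big)\le(R-g_1)\frac{2\gamma}{\gamma-b_1}=\frac{2(\Lambda-t)}{b(p-2-\eta)} .
\]
Minimizing $G(k)-s\eta k/2$ over $k$ now gives
\[
G(k)+i_s(\mu)-\vartheta I\ge\frac\eta{2b(1+p\eta)}
\Big[\Lambda^2-sb\Lambda-\frac{p\eta}4(sb)^2-\frac{2(1+p\eta)}{p-2-\eta}\,sb\,(\Lambda-t)\Big].
\]
We have $sb\le t/(p-1)$. For $p\ge4$ we have $p\eta\le2$ and $p-2-\eta\ge3/2$. For $p=3$ we have $p\eta\le3/4$ and $p-2-\eta\ge3/4$. In both cases the bracket is at least
\[
\Lambda^2-\frac{t\Lambda}2-\frac{t^2}{18}-\frac73t(\Lambda-t)
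=\Big(\Lambda-\frac{17}{12}t\Big)^2+\frac{13}{48}t^2\ge0 .
\]
This proves Eq.~\eqref{eq:key1}.

\subsection{Two-point inequality}\label{app:two}

Orthogonally to the plane spanned by $z,z'$, the gradients of $F_0$ at these points form independent pairs with variances $\alpha/N$ and covariance $Q'(q)/N$. Their four components in the plane are independent of these pairs. They are non-degenerate for $|q|<1$, because a binary form of degree $p\ge3$ can have arbitrary gradients at two linearly independent points.

Let $\hat z$ be the vector in the plane with $\hat z\cdot z=1$ and $\hat z\cdot z'=\rho$, and define $\hat z'$ symmetrically. When the gradients equal $rz$ and $rz'$, the variable $\hat z\cdot\nabla F_0(z)+\hat z'\cdot\nabla F_0(z')$ equals $2r$. Write its variance as $2V/N$. By Cauchy-Schwarz, the density of the four components is at most $e^{-Nr^2/V+o(N)}$. Including the volume and Eq.~\eqref{eq:det}, the exponent of pairs is at most
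\[
1-\tfrac12\log(\alpha u)+2\ell(r)-r^2/V,\qquad u=u(q).
\]
To bound this by $S_\alpha(r)+S_u(r)$, it suffices to find $\rho$ such that
\begin{equation}\label{eq:harm}
\frac2V\ge\frac1{\alpha+\beta}+\frac1{u+\beta}.
\end{equation}

Eqs.~\eqref{eq:key2} and \eqref{eq:harm} are invariant under rescaling $Q$, so assume $\alpha=1$. Put
\[
d=b(1-q^{p-2})\in[0,2),\qquad j=\frac{q^2d}{1-q^2},\qquad \chi=Q''(q)=\beta-(p-1)d .
\]
Then $Q'(q)=q(1-d)$ and $u=1+(2-d)j$. The covariance of the gradients gives
\[
V=\beta+1+j-\frac{2qd}{1-q^2}\,\rho+(1+j+\chi)\rho^2 .
\]
The leading coefficient is positive by non-degeneracy. Since $(qd/(1-q^2))^2=j(j+d)$, the minimum over $\rho$ is
\[
V=1+\beta+Y,\qquad Y=\frac{j(1+\chi-d)}{1+j+\chi}.
\]
If $Y\le0$, Eq.~\eqref{eq:harm} is clear. If $Y>0$, it is equivalent to $1/Y-2/(u-1)\ge1/(1+\beta)$.

The polynomial $Q'$ maps the complex unit disc into itself. The Schwarz-Pick lemma therefore gives $\chi\le(1-Q'(q)^2)/(1-q^2)=u$. Also $\beta\le p-1$, so $0<1+\chi-d\le(1+\beta)(1-d)$. Hence
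\[
\frac1Y-\frac2{u-1}=\frac{1-d(\chi-1)/(u-1)}{1+\chi-d}\ge\frac{1-d}{1+\chi-d}\ge\frac1{1+\beta},
\]
which proves Eq.~\eqref{eq:harm}.

We turn to Eq.~\eqref{eq:key2}, with $p\ge4$. Since $u(q)\ge u(|q|)$ and $T_u$ is non-increasing, we may assume $q\ge0$ and $u<\beta$. Convexity of $y\mapsto y^{(p-2)/2}$ gives $j\ge(p-2)bc/2=(\beta-1)c/2$. Put $h=b/2\le1/2$. Then
\[
\xi:=\frac{u-1}{\beta-1}\ge c(1-h+hc),\qquad 1-\xi\le(1-c)(1+hc).
\]
Moreover $T_u=(1-\xi)/(1+\tau_\alpha\xi)$ and $\tau_\alpha\ge b/(1+b)\ge h$. Therefore
\[
\frac1{T_u}-1=\frac{(1+\tau_\alpha)\xi}{1-\xi}\ge(1-h^2)\frac c{1-c}\ge\frac34\,\frac c{1-c}.
\]
It follows that $T_u^{-3}\ge1+\frac94\frac c{1-c}\ge\frac{1+c}{1-c}$.

\section{The Informative Minimum}\label{app:count}

We compute the expected number of minima near $(m_*,r_*)$, following the Hermite polynomial approach of \cite{ABL}. The matrix $M(x)$ is $\GOE(\beta)$ plus a rank-one term of strength $\theta=(1-m^2)Q''(m)$. Near $(m_*,r_*)$ we have $\kappa=\beta g^2<1$, and $\theta g<1$ by Eq.~\eqref{eq:stable}.

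By (F3), applied with variance $\beta$, we have $M(x)\prec r$ except with exponentially small probability. By (F2) and the Gaussian tail of the norm, $\E\det(r-M(x))^2\le e^{2N\ell(r)+o(N)}$. Cauchy-Schwarz therefore lets us replace $\E[\det(r-M(x))1_{M(x)\prec r}]$ by $\E\det(r-M(x))$, with an error exponentially smaller than $e^{N\ell(r)}$.

For $M\sim\GOE(\beta)$ of size $N-j$, the Hermite representation of the expected characteristic polynomial gives
\[
\E\det(r-M)=\sqrt{\frac N{2\pi}}\int_{\mathbb R}(r+\mathrm i\sqrt\beta\,s)^{N-j}e^{-Ns^2/2}ds
\sim\frac{g^j\,e^{N\ell(r)}}{\sqrt{1-\kappa}},
\]
locally uniformly in $r>r_0$. Here we shift the contour through the saddle $s=\mathrm i\sqrt\beta\,g$, which dominates because $\kappa<1$. Expanding in the rank-one term gives
\[
\E\det(r-M(x))\sim \frac{g(1-\theta g)}{\sqrt{1-\kappa}}\,e^{N\ell(r)}.
\]
By Stirling's formula, the Kac-Rice density in $(m,r)$ is asymptotic to
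\begin{equation}\label{eq:pref}
\frac N\pi\sqrt{\frac\alpha{2(\alpha+\beta)}}\ \frac{g(1-\theta g)}{(1-m^2)^{3/2}\sqrt{1-\kappa}}\ e^{N\Theta(m,r)} .
\end{equation}

In the variables $U=\alpha g^2/(1-m^2)$ and $z=gQ'(m)-Um$, Eq.~\eqref{eq:Theta} becomes
\[
2\Theta=U-1-\log U-\frac{z^2}U-\frac{(1-U-mz)^2}{(\alpha+\beta)g^2}.
\]
The point $(m_*,r_*)$ corresponds to $(U,z)=(1,0)$, where $\Theta$ and its gradient vanish. There $(\alpha+\beta)g^2=1-m^2+\kappa$, and
\[
\Big|\det\frac{\partial(U,z)}{\partial(m,r)}\Big|=\frac{2g(1-\theta g)}{(1-m^2)(1-\kappa)},\qquad
\det\big(-\nabla^2_{U,z}\Theta\big)=\frac{1-\kappa}{2(\alpha+\beta)g^2}>0 .
\]
Since $\partial_z^2\Theta<0$, this point is a non-degenerate local maximum. Laplace's method multiplies the prefactor in Eq.~\eqref{eq:pref} by
\[
\frac{2\pi}N\sqrt{\frac{2(\alpha+\beta)g^2}{1-\kappa}}\ \frac{(1-m^2)(1-\kappa)}{2g(1-\theta g)} .
\]
The product is $\sqrt{\alpha g^2/(1-m^2)}=1$, as claimed.

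\end{document}
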